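# A Sharp Threshold for Stable Route Selection under Nash Bargaining and Fair Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks that allocate bandwidth by the Nash bargaining solution while each user greedily selects a single route. A routing is a $K$-equilibrium if no user can multiply its rate by more than $K$ by changing its route. We prove that every network has a $K$-equilibrium if and only if $K\ge e$. Existence holds for all budgets, peak rates and admissible minimum rates, and also against coalitions. For $K<e$ it fails even with equal budgets, in large acyclic networks with fixed-route cross traffic. We also determine the exact threshold for sharing rules based on a general utility function, under standard regularity conditions and without minimum rates. It always exceeds one, and it equals $\alpha^{1/(\alpha-1)}$ for $\alpha$-fairness. For the bargaining solution, we bound the number of greedy route changes above the threshold and show that deciding existence is NP-hard below it. Finally, for zero minimum rates, we determine how far tolls can lower the threshold.

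**Index Terms**—Approximate equilibrium, bandwidth allocation, elastic traffic, Nash bargaining solution, pricing, routing games.

## I. INTRODUCTION

The rate of an elastic connection depends on two decisions. A route is chosen for it, and the network then shares each link among the connections that are present. When a user can choose among several paths, it will choose the one on which the sharing rule treats it best. Its move changes the rates of other users, who may move in turn.

Yaïche, Mazumdar and Rosenberg [17] proposed the Nash bargaining solution (NBS) [14] as the sharing rule. Their framework includes minimum rates, peak rates and budgets, and it contains proportional fairness [9] as a special case. They showed that suitable link prices reconcile this rule with greedy optimization by the users. In their model, however, each user is tied to one route.

Once routes can be chosen, four questions arise: 1) whether there is a routing that users are content to keep; 2) whether the routing that is best for the network has this property; 3) whether greedy users reach a stable routing quickly; and 4) how much pricing can help.

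In this paper we show that one constant governs all four. Suppose that users move only to multiply their rate by more than $K$. If $K\ge e$, rerouting stops on every network, and the routing with the largest Nash product is stable. If $K<e$, there are networks in which *every* routing is unstable. The method is not restricted to the NBS. It gives the exact threshold for the utility-maximizing rules of [9] and [12], under the conditions of Section II. None of these rules guarantees an exact equilibrium.

The closest earlier work concerns max–min fairness. Yang *et al.* [18] proved that its routing game has an exact equilibrium. Harks *et al.* [8] extended this to coalitions and to other rules computed by progressive filling. Their arguments use the order in which links saturate, and do not apply to the NBS. Max–min fairness is the limit of the $\alpha$-fair rules [13] as $\alpha\to\infty$, and our threshold $\alpha^{1/(\alpha-1)}$ tends to one in that limit.

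For utility-maximizing rules, Wang *et al.* [15] studied routing on paths that are shortest at current prices. Key *et al.* [10] studied path selection by large populations. In both models a user disregards the effect of its own move on prices. Approximate equilibria have been studied in weighted congestion games [3] and in games where each link is shared separately [6], but payoffs there are sums over links. We know of no earlier determination of the threshold for the NBS, or for any finite $\alpha$.

The sufficiency of $e$ has a short proof. It rests on the inequality behind the $1/e$ guarantee of the partial allocation mechanism of Cole, Gkatzelis and Goel [5]. The main work is the converse. We first characterize, up to arbitrarily small errors, all the games that fixed cross traffic can create among the users who have a choice. We then use tournaments to construct such a game in which some user can always gain a factor close to $e$.

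The paper is organized as follows. Section II gives the model and the main theorem, and Section III proves it. Section IV treats distributed rerouting and computational hardness. Section V treats pricing. The longer proofs are in the Appendix.

## II. BASIC FRAMEWORK

There are $L$ links, with capacities $C_l>0$, and $N$ users. A route is a nonempty set of links. User $i$ has a finite set $R_i$ of routes, a budget $B_i>0$, a minimum rate $\mathrm{MR}_i\ge0$ and a peak rate $\mathrm{PR}_i\in(\mathrm{MR}_i,\infty]$.

A *routing* $s$ selects a route $s_i\in R_i$ for each user. It is *admissible* if the minimum rates on each link sum to less than its capacity. We consider only admissible routings, and assume that the network has at least one.

The rate vector $x(s)$ solves

$$
(S)\qquad \max\sum_i U_i(x_i)\quad\text{subject to}\quad \mathrm{MR}_i<x_i\le \mathrm{PR}_i,\qquad \sum_{i:\,l\in s_i}x_i\le C_l .
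$$

We consider two kinds of sharing rule.

- *The NBS* of [17], for which $U_i(x)=B_i\ln(x-\mathrm{MR}_i)$.
- *$U$-fair sharing*, for which $\mathrm{MR}_i=0$ and $U_i=B_iU$. Here $U$ is $C^2$ on $(0,\infty)$, with $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$.

The $\alpha$-fair rule is $U$-fair sharing with $U'(x)=x^{-\alpha}$, where $\alpha>0$. For $\alpha=1$ it is the NBS without minimum rates.

A *connection* is a user together with a route. Problem $(S)$ is defined for any admissible set $J$ of connections, and we write $W(J)$ for its value. We identify a routing with its set of connections.

The solution $x$ of $(S)$ is unique. By the Kuhn–Tucker theorem there are link prices $\mu_l\ge0$, equal to zero on unsaturated links, with the following property. If $\pi_i$ is the sum of the prices on the route of $i$, then $x_i$ maximizes $U_i(z)-\pi_iz$ over $(\mathrm{MR}_i,\mathrm{PR}_i]$. Hence $\pi_i\le U_i'(x_i)$, with equality below the peak rate, and

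$$
W(J)=\sum_{i\in J}\big[U_i(x_i)-\pi_ix_i\big]+\sum_l\mu_lC_l. \tag{1}
$$

*Definition 2.1:* Let $K\ge1$. A change from a routing $s$ to a routing $t\ne s$ is a *$K$-move* if $x_i(t)>Kx_i(s)$ for every $i$ with $t_i\ne s_i$. It is *unilateral* if only one user changes its route. A routing is a *$K$-equilibrium* if no unilateral $K$-move leaves it. It is a *strong $K$-equilibrium* if no $K$-move leaves it.

A $1$-equilibrium is thus a Nash equilibrium in pure strategies.

*Definition 2.2:* Let $T(x)=U(x)-xU'(x)$. The *threshold* of $U$-fair sharing is

$$
\kappa=\sup\{\,b/a:\ a,b>0,\ T(b)<U(a)\,\}.
$$

The threshold of the NBS is $\kappa=e$.

We can now state the main result.

**Theorem 2.1:** Fix one of the above sharing rules and a real number $K\ge1$. The following are equivalent.

1) Every network has a $K$-equilibrium.
2) Every network has a strong $K$-equilibrium.
3) On every network, every sequence of $K$-moves is finite.
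4) $K\ge\kappa$.

*Remark 2.1:* Since $T(a)<U(a)$ and $T$ is continuous, $\kappa>1$ for every $U$. For $U=\ln$ we have $T(x)=\ln x-1$, so the two parts of Definition 2.2 agree. For $U(x)=x^{1-\alpha}/(1-\alpha)$ we have $T=\alpha U$, and therefore

$$
\kappa=\alpha^{1/(\alpha-1)} .
$$

For example, $\kappa=4$ for $\alpha=1/2$. For $\alpha=2$, which is often used to model TCP, $\kappa=2$.

The implications 3) ⇒ 2) ⇒ 1) are immediate. Theorem 3.1 below gives 4) ⇒ 3), and Theorem 3.3 gives 1) ⇒ 4).

We need one basic estimate. For logarithmic utilities and a single user, it is the estimate that underlies [5].

**Lemma 2.1:** Let $x$ and $\pi$ be the rates and route prices for $J$, and let $I\subseteq J$. Then

$$
\sum_{i\in I}\big[U_i(x_i)-\pi_ix_i\big]\ \le\ W(J)-W(J\setminus I)\ \le\ \sum_{i\in I}U_i(x_i).
$$

*Proof:* The restriction of $x$ is feasible for $J\setminus I$, which gives the upper bound. If $z$ is feasible for $J\setminus I$, then

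$$
\sum_{j\notin I}U_j(z_j)\le\sum_{j\notin I}\big[U_j(z_j)-\pi_jz_j\big]+\sum_l\mu_lC_l\le\sum_{j\notin I}\big[U_j(x_j)-\pi_jx_j\big]+\sum_l\mu_lC_l .
$$

Maximizing over $z$ and comparing with (1) gives the lower bound. □

## III. OPTIMAL AND STABLE ROUTINGS FOR ELASTIC CONNECTIONS

We first take the viewpoint of the network and show that its optimal routings are stable at the threshold. We then describe the games that users can face, and use this description to show that the threshold is exact.

### A. Network Optimal Routings

**Theorem 3.1:** If $K\ge\kappa$, every $K$-move strictly increases $W$. Hence every sequence of $K$-moves is finite, and every routing that maximizes $W$ is a strong $K$-equilibrium. For the NBS, a $K$-move from $s$ to $t$ satisfies

$$
W(t)-W(s)>(\ln K-1)\sum_{i:\,t_i\ne s_i}B_i. \tag{2}
$$

*Proof:* Let $I$ be the set of users who move, and put $x_i=x_i(s)$ and $x_i'=x_i(t)$. Deleting the users in $I$ from $s$ and from $t$ leaves the same connections. Apply the lower bound of Lemma 2.1 to $t$ and the upper bound to $s$. Since route prices do not exceed marginal utilities,

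$$
W(t)-W(s)\ge\sum_{i\in I}\big[U_i(x_i')-x_i'U_i'(x_i')-U_i(x_i)\big]. \tag{3}
$$

For $U$-fair sharing, choose $b\in(\kappa x_i,x_i')$. By Definition 2.2, $T(b)\ge U(x_i)$. Since $T'(x)=-xU''(x)>0$, we have $T(x_i')>U(x_i)$. Each term of (3) is therefore positive.

For the NBS, put $y=x_i-\mathrm{MR}_i$, $y'=x_i'-\mathrm{MR}_i$ and $u=\mathrm{MR}_i/y'$. From $x_i'>Kx_i$ and $K\ge2$ we obtain

$$
\frac{y}{y'}<\frac{1-(K-1)u}{K}\le\frac{e^{-u}}{K}.
$$

The $i$th term of (3) equals $B_i[\ln(y'/y)-1-u]$, which thus exceeds $B_i(\ln K-1)$. This proves (2).

The remaining claims follow because there are finitely many routings. □

When users greatly outnumber links, most users can gain much less than a factor $e$.

**Proposition 3.1:** Consider the NBS without minimum or peak rates. Suppose that the budgets lie in $g$ intervals of the form $[\beta,2\beta]$. If $s$ maximizes $W$, then

$$
\sum_{i=1}^N\ \max_{r\in R_i}\ \ln\frac{x_i(r,s_{-i})}{x_i(s)}\ \le\ 9gL ,
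$$

where $(r,s_{-i})$ is $s$ with the route of $i$ replaced by $r$. In particular, at most $9gL/\varepsilon$ users can gain more than a factor $e^{\varepsilon}$, whatever the value of $N$.

The proof is in the Appendix. Bounds that depend on the number of links are also known for the welfare lost by not splitting flows [16]. Proposition 3.1 concerns individual incentives instead.

### B. The Games Faced by the Users

Fix $U$, budgets $B_1,\dots,B_n$ and finite sets $R_1,\dots,R_n$. Put $\Sigma=R_1\times\dots\times R_n$. A *rate table* is a map $x:\Sigma\to(0,\infty)^n$.

*Definition 3.1:* A rate table is *realizable* if, for every $\varepsilon>0$, there is a network with $U$-fair sharing and no peak rates such that:

- users $1,\dots,n$, the *choosers*, have the given budgets and have routes indexed by the sets $R_i$;
- all other users, the *cross traffic*, have one route each;
- in each routing $s\in\Sigma$, the rate of chooser $i$ is within $\varepsilon$ of $x_i(s)$.

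**Theorem 3.2:** Put $q_i(s)=U_i'(x_i(s))$. The table $x$ is realizable if and only if there is a function $V:\Sigma\to\mathbb R$ such that, for all $s,t\in\Sigma$,

$$
V(t)-V(s)\ \ge\sum_{i:\,s_i=t_i}q_i(s)\,x_i(t)-\sum_{i=1}^nq_i(s)\,x_i(s). \tag{4}
$$

In that case the networks can be taken to be directed acyclic graphs in which the cross traffic has unit budgets, and each user may use every directed path from its origin to its destination.

The proof is in the Appendix. Inequalities of this kind, and the use of an envelope of affine functions to realize them, go back to Afriat [1]. The additional task here is to produce that envelope with ordinary links and elastic users.

*Remark 3.1:* For the NBS with unit budgets and $V=0$, condition (4) becomes $\sum_{i:s_i=t_i}x_i(t)/x_i(s)\le n$. The game of matching pennies with payoffs $1$ and $2$ satisfies it. Two choosers with two routes each therefore suffice to exclude any given $K<2$.

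### C. Networks without a Stable Routing

To approach $\kappa$, we need a game in which some player can always gain the full amount, while moves have little effect on the players who stay put. Azrieli and Shmaya [2] studied nonexistence of equilibria under a related Lipschitz condition. We need a bound on the *sum* of squared effects, for moves by any number of players.

We use the following theorem of Erdős [7]. For every $n$ there is a finite tournament in which, for each set of at most $n$ vertices, some other vertex beats every member of the set.

**Lemma 3.1:** Let $D\ge2$ be an integer and let $n=2D-1$. There are a finite set $R$ and functions $\varphi_1,\dots,\varphi_n:R^n\to[0,1]$ with the following properties.

1) For each $s$ there are an index $i$ and a point $t$, differing from $s$ only in coordinate $i$, such that $\varphi_i(s)=0$ and $\varphi_i(t)=1$.
2) If $s$ and $t$ differ in $d$ coordinates, then

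$$
\sum_{i:\,s_i=t_i}\big(\varphi_i(s)-\varphi_i(t)\big)^2\le\frac{14\,d}{(\ln D)^2}.
$$

*Proof:* Let $R$ be the vertex set of a tournament given by Erdős's theorem. Say that player $j$ *defeats* player $i$ in $s$ if $s_j$ beats $s_i$, or if $s_j=s_i$ and $j<i$. Of any two players, exactly one defeats the other. Let the *rank* $r_i(s)$ be one plus the number of players who defeat $i$, and put

$$
\varphi_i(s)=\max\Big\{0,\ 1-\frac{\ln r_i(s)}{\ln D}\Big\}.
$$

The average rank is $1+(n-1)/2=D$, so some player has $\varphi_i(s)=0$. That player can move to a vertex that beats the vertices of all the others, and then has rank one. This proves 1).

Among any $k$ players, one is defeated by at least $(k-1)/2$ of the others. The $k$th smallest rank is therefore greater than $k/2$. Hence, for every $s$,

$$
\sum_i\ln^2\Big(1+\frac d{r_i(s)}\Big)\le\sum_{k\ge1}\ln^2\Big(1+\frac{2d}k\Big)\le2d\int_0^\infty\ln^2\Big(1+\frac1v\Big)dv\le7d, \tag{5}
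$$

since the integral equals $2\zeta(2)<3.5$.

If $s_i=t_i$, only the $d$ players who moved can change their result against $i$. Thus $|r_i(s)-r_i(t)|\le d$, and

$$
(\ln D)^2\big(\varphi_i(s)-\varphi_i(t)\big)^2\le\ln^2\Big(1+\frac d{r_i(s)}\Big)+\ln^2\Big(1+\frac d{r_i(t)}\Big).
$$

Summing over $i$ and applying (5) to both $s$ and $t$ proves 2). □

**Theorem 3.3:** Let $1\le K<\kappa$. There is a network with no $K$-equilibrium. It can be taken to have unit budgets and no minimum or peak rates, and to be a directed acyclic graph in which each user may use every path from its origin to its destination.

*Proof:* The NBS is covered by taking $U=\ln$. Choose $a,b>0$ with

$$
b>Ka,\qquad \gamma:=U(a)-T(b)>0 .
$$

Let $H$ be the maximum of $|U''|$ on $[a,b]$. Choose $D$ so large that $7H(b-a)^2\le\gamma(\ln D)^2$. With the functions of Lemma 3.1, define

$$
x_i(s)=a+(b-a)\varphi_i(s),\qquad V(s)=\sum_iU(x_i(s)).
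$$

We verify (4). Suppose that $s$ and $t$ differ in $d$ coordinates. The left side of (4) minus the right side is

$$
\sum_{i:\,s_i\ne t_i}\big[U(x_i(t))-T(x_i(s))\big]+\sum_{i:\,s_i=t_i}\Big[U(x_i(t))-U(x_i(s))-U'(x_i(s))\big(x_i(t)-x_i(s)\big)\Big].
$$

Both $U$ and $T$ are increasing, so the first sum is at least $\gamma d$. By Taylor's theorem and Lemma 3.1, the second sum is at least

$$
-\frac H2(b-a)^2\,\frac{14d}{(\ln D)^2}\ \ge\ -\gamma d .
$$

Hence (4) holds, and the table is realizable by Theorem 3.2.

In this table, every routing has a chooser with rate $a$ who can move alone and obtain rate $b$. Take a realization whose error satisfies $b-\varepsilon>K(a+\varepsilon)$. It has no $K$-equilibrium. □

This completes the proof of Theorem 2.1.

*Remark 3.2:* Disjoint copies of such a network, for $K=2$, show that the linear dependence on $L$ in Proposition 3.1 is necessary.

The networks just constructed are very large, and some of their routes are long. The length of the routes is not essential.

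**Proposition 3.2:** Let $1\le K<\kappa$. If route sets may be arbitrary lists, there is a network with unit budgets, no minimum or peak rates, and no $K$-equilibrium, in which every route has at most three links.

The proof is in the Appendix.

## IV. DISTRIBUTED ALGORITHM FOR ROUTE SELECTION

In this section the sharing rule is the NBS. We show that the constant $e$ also separates fast rerouting from computational hardness.

### A. Rerouting above the Threshold

Fix $K=e^{1+\varepsilon}$ with $\varepsilon>0$. The links run any algorithm that solves $(S)$, such as the dual algorithm of [17]. Users act one at a time, in any order, and the rates settle between actions.

*Source Procedure:*

- Record the current rate, and move to another route on which the minimum rate can be admitted.
- Stay if the new rate exceeds $K$ times the recorded rate. Otherwise return.

A source needs no information about other users, link prices or the size of the network.

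Let $s^0$ be the initial routing. Put $B=\sum_iB_i$ and

$$
c_i=\min\Big\{\mathrm{PR}_i-\mathrm{MR}_i,\ \min_{l\in s_i^0}\Big(C_l-\sum_{j:\,l\in s_j^0}\mathrm{MR}_j\Big)\Big\},
$$

$$
\bar c_i=\min\Big\{\mathrm{PR}_i-\mathrm{MR}_i,\ \max_{r\in R_i}\min_{l\in r}C_l\Big\},\qquad \rho=\max_i\frac{\bar c_i}{c_i}.
$$

**Proposition 4.1:** In any sequence of $K$-moves from $s^0$, unilateral or not, the total number of route changes is at most

$$
\frac{B}{\min_iB_i}\cdot\frac{\ln(N\rho)}{\varepsilon}.
$$

With equal budgets and zero minimum rates, and with each user starting on a route of largest bottleneck capacity, this is $\varepsilon^{-1}N\ln N$.

*Proof:* The rates $\mathrm{MR}_i+c_iB_i/B$ are feasible for $s^0$. The entropy of $(B_i/B)_i$ is at most $\ln N$, so

$$
W(s^0)\ge\sum_iB_i\ln c_i-B\ln N .
$$

Every routing satisfies $W\le\sum_iB_i\ln\bar c_i$. Thus $W$ can increase by at most $B\ln(N\rho)$, and (2) gives the bound. In the special case, $\rho=1$. □

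The bound counts accepted changes, and not unsuccessful trials.

*Remark 4.1:* A source may instead open a second connection with the same parameters, if it can be admitted, and compare the two simultaneous rates. It keeps the new connection if its rate exceeds $K$ times that of the old one, and then closes the other. Let $J$ contain both connections. Applying Lemma 2.1 to the deletion of each of them gives (3) again. The bound of Proposition 4.1 therefore holds for this procedure too.

*Remark 4.2:* Suppose that the data are rational, the routes are listed explicitly, the minimum rates are zero, and the ratio of budgets is polynomially bounded. Then for fixed $K>e$ a $K$-equilibrium can be found in polynomial time. Indeed, let $z$ be feasible and $\delta$-optimal for $(S)$. Optimality of $x$ gives $\sum_iB_i(z_i/x_i-1)\le0$, and so

$$
\sum_iB_i\big[z_i/x_i-1-\ln(z_i/x_i)\big]\le\delta .
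$$

Convex programming thus gives all rates to any fixed relative accuracy in polynomial time. It suffices to test each listed route against a factor strictly between $e$ and $K$.

### B. Hardness below the Threshold

**Proposition 4.2:** Fix $1\le K<e$. It is NP-hard to distinguish networks that have a $1$-equilibrium from networks that have no $K$-equilibrium. This holds with explicitly listed routes, no minimum or peak rates, and two budget values whose ratio is polynomially bounded.

The proof is in the Appendix. It follows the known pattern of turning a game without equilibria into a hardness gadget; see [3].

## V. PRICING FRAMEWORK FOR ROUTE SELECTION

We now consider the NBS with zero minimum rates. In [17], user $i$ pays a fixed tariff and a congestion charge $\pi_ix_i$. Below the peak rate this charge equals $B_i$ on every route. It therefore has no effect on route selection in the networks of Theorem 3.3. We ask how much a different charge could achieve.

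### A. Model and Assumptions

Let $0\le\theta\le1$. A *$\theta$-toll* assigns to each user, in each routing, a charge $\tau_i(s)\in[0,\theta B_i]$. It replaces the congestion charge, and it may be designed with full knowledge of the network.

In keeping with the user problem of [17], user $i$ maximizes $B_i\ln x_i(s)-\tau_i(s)$. Equivalently, it maximizes its *net rate* $x_i(s)e^{-\tau_i(s)/B_i}$. In this section, equilibria are defined by net rates.

Write $s\setminus i$ for the routing $s$ with user $i$ deleted. The loss that $i$ imposes on the other users is

$$
E_i(s)=B_i\ln x_i(s)-\big[W(s)-W(s\setminus i)\big].
$$

By Lemma 2.1, $0\le E_i(s)\le\pi_ix_i(s)\le B_i$.

**Proposition 5.1:** Let $K\ge1$. Every network admits a $\theta$-toll with a $K$-equilibrium if and only if $K\ge e^{1-\theta}$. In that case the toll $\tau_i=\theta E_i$ makes every maximizer of $W$ a $K$-equilibrium.

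*Proof:* With this toll, the objective of user $i$ is

$$
W(s)-W(s\setminus i)+(1-\theta)E_i(s).
$$

The second term does not depend on $s_i$, and the third lies in $[0,(1-\theta)B_i]$. A unilateral move that raises the objective by more than $(1-\theta)B_i$ must therefore increase $W$. This proves sufficiency.

If $K<e^{1-\theta}$, apply Theorem 3.3 with the factor $Ke^\theta<e$. In every routing of that network, some user can multiply its rate by more than $Ke^\theta$. Under any $\theta$-toll, the same move multiplies its net rate by more than $K$. □

For $\theta=1$, the toll is Clarke's pivotal payment [4], and the net rates are those of the mechanism in [5]. This toll gives exact equilibria and never exceeds the congestion charge of [17]. The necessity part shows that tolls confined to a fixed smaller fraction of the budgets cannot guarantee exact equilibria.

## VI. CONCLUSION

We have determined how reluctant users must be to change routes for a stable routing to exist on every network. The factor is $e$ for the Nash bargaining solution and $\alpha^{1/(\alpha-1)}$ for $\alpha$-fair sharing. The same factor governs stability against coalitions and termination of greedy rerouting.

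Several questions remain open. Our lower bounds use a large amount of fixed cross traffic, and the threshold may be smaller when all users have the same origin and destination. The bound of Proposition 4.1 depends on the ratio of the budgets, and we do not know whether that is necessary. Finally, we have shown that optimal routings are stable at the threshold, but we have not bounded the efficiency of the other stable routings.

## APPENDIX

We prove the results of Section III first, and then Proposition 4.2.

*Proof of Proposition 3.1:* We use a leave-one-out argument, similar to the stability analysis of exp-concave estimation in [11].

Let $x$, $\mu$ and $\pi$ belong to $s$, so that $\pi_jx_j=B_j$. Fix $i$, and let $x'$ and $\mu'$ belong to $s\setminus i$, the routing with $i$ deleted. For every $j$, including $i$, put

$$
\pi_j'=\sum_{l\in s_j}\mu_l',\qquad \delta_j=\pi_j'/\pi_j-1\ \ge-1 .
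$$

We first bound the gain of $i$ by $-\delta_i$. For $j\ne i$ we have $U_j(x_j)\le U_j(x_j')-\pi_j'x_j'+\pi_j'x_j$. Also $\sum_j\pi_j'x_j\le\sum_l\mu_l'C_l$. Using (1) for $s\setminus i$, we obtain

$$
W(s)-W(s\setminus i)\le B_i\ln x_i-\pi_i'x_i .
$$

Let $t=(r,s_{-i})$. Lemma 2.1 gives $W(t)-W(s\setminus i)\ge B_i\ln x_i(t)-B_i$. Since $W(t)\le W(s)$,

$$
\ln\frac{x_i(t)}{x_i}\le1-\frac{\pi_i'}{\pi_i}=-\delta_i. \tag{6}
$$

Next, let $f_l$ and $f_l'$ be the loads of link $l$ in $s$ and in $s\setminus i$. Complementary slackness gives

$$
\sum_l(\mu_l'-\mu_l)(f_l'-f_l)=\sum_l\mu_l'(C_l-f_l)+\sum_l\mu_l(C_l-f_l')\ge0 .
$$

Regroup the left side by users, and use $x_j'=x_j/(1+\delta_j)$ for $j\ne i$. This yields

$$
\sum_{j\ne i}B_j\frac{\delta_j^2}{1+\delta_j}\le-B_i\delta_i. \tag{7}
$$

In particular, $-1\le\delta_i\le0$.

Partition the users into at most $g$ groups, within each of which budgets differ by at most a factor of two. Let $G$ be the group of $i$. For $j\in G\setminus\{i\}$, (7) gives $\delta_j^2\le2(1+\delta_j)$, and so $1+\delta_j<4$. Using (7) again,

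$$
\sum_{j\in G}\delta_j^2\le8|\delta_i|+\delta_i^2\le9|\delta_i| .
$$

The vector $(\delta_j)_{j\in G}$ lies in the subspace

$$
\Big\{\Big(\pi_j^{-1}\sum_{l\in s_j}\nu_l\Big)_{j\in G}:\ \nu\in\mathbb R^L\Big\}.
$$

This subspace has dimension at most $L$, and it is the same for every $i\in G$. Let $P$ be the orthogonal projection onto it. By the Cauchy–Schwarz inequality,

$$
\delta_i^2\le P_{ii}\sum_{j\in G}\delta_j^2\le9P_{ii}|\delta_i| .
$$

By (6), the logarithmic gain of $i$ is therefore at most $9P_{ii}$. The trace of $P$ is at most $L$, so summing over users and groups completes the proof. □

*Proof of Theorem 3.2:*

*1) Necessity.* Suppose first that a network has exactly the table $x$. Let $-V(s)$ be the total utility of the cross traffic in routing $s$. Use the prices of $s$, and let $j$ range over the cross traffic. Concavity gives

$$
V(s)-V(t)\le\sum_j\pi_jx_j(t)-\sum_j\pi_jx_j(s).
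$$

Feasibility in $t$ and complementary slackness in $s$ give

$$
\sum_j\pi_jx_j(t)\le\sum_l\mu_lC_l-\sum_{i:\,s_i=t_i}q_i(s)x_i(t),
$$

$$
\sum_j\pi_jx_j(s)=\sum_l\mu_lC_l-\sum_iq_i(s)x_i(s).
$$

This proves (4).

For a limit of such tables, normalize each $V$ to vanish at one routing. Inequality (4), applied in both directions, shows that these functions are bounded. The limit of a convergent subsequence satisfies (4) for the limiting table.

*2) The network.* Assume (4). Choose a small $\lambda>0$, let $\xi$ solve $U'(\xi)=\lambda$, and put

$$
m_i(s)=\lceil q_i(s)/\lambda\rceil,\qquad h(s)=\sum_iq_i(s)x_i(s)-V(s).
$$

Take $\lambda$ small enough that every $m_i(s)\ge2$. The graph has three parts.

- The *spine* is a directed path with one link for each $s\in\Sigma$.
- Each chooser $i$ has its own origin and destination. They are joined by internally disjoint directed paths, one for each $r\in R_i$. Path $r$ consists of $m_i(s)$ *access links of type $s$* for each $s$ with $s_i=r$, in any order.
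- For each access link $f$ of type $s$, a *bridge* leads from the head of spine link $s$ to the tail of $f$. It is a directed path of three links with two new interior nodes.

The cross traffic consists of classes of $M$ users each, all with unit budget.

- Class $0$ crosses the whole spine.
- For each access link $f$ of type $s$, class $P_f$ crosses spine link $s$ and the first two links of the bridge of $f$.
- Class $Q_f$ crosses the last two links of that bridge, and then $f$.

The graph is acyclic, and no link leads out of the subgraph of a chooser. Each class has exactly one directed path between its endpoints. Each chooser has exactly the paths indexed by $R_i$.

Give each access link capacity $M\xi$, and each bridge link capacity $2M\xi$. Give spine link $s$ capacity

$$
\Big(1+\sum_im_i(s)\Big)M\xi+\lceil h(s)/\lambda\rceil ,
$$

which is positive for large $M$.

Fix a routing $t$. Let $z_i$ denote the rate of chooser $i$. For an access link $f$ of chooser $i$, put $z_f=z_i$ if $f$ lies on path $t_i$, and $z_f=0$ otherwise. Write the total rate of a class $k$ as $M\xi+y_k$. The capacity constraints are

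$$
y_{Q_f}+z_f\le0,\qquad y_{P_f}+y_{Q_f}\le0,\qquad y_0+\sum_{f\text{ of type }s}y_{P_f}\le\lceil h(s)/\lambda\rceil. \tag{8}
$$

The constraints of the outer links of a bridge follow from that of its middle link. Let $F$ be the optimal value of $(S)$, less $MU(\xi)$ for each class.

*3) An upper bound on $F$.* Add the following constraints from (8): the constraint of spine link $t$, the constraints of all access links of type $t$, and the bridge constraints of all access links of other types. Every class occurs exactly once, and every access link of type $t$ is in use. Hence

$$
\sum_ky_k\le\lceil h(t)/\lambda\rceil-\sum_im_i(t)z_i .
$$

By concavity, the total utility of class $k$ is at most $MU(\xi)+\lambda y_k$. At the optimal rates $z$ we therefore have

$$
F\le\sum_i\big[U_i(z_i)-q_i(t)z_i\big]+h(t)+\lambda. \tag{9}
$$

*4) A lower bound on $F$.* Put $X=\sum_ix_i(t)$. Give chooser $i$ the rate $x_i(t)$, define $z_f$ accordingly, and set

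$$
y_{Q_f}=-z_f,\qquad y_{P_f}=z_f,\qquad y_0=-V(t)/\lambda-X .
$$

Divide the rate of each class equally among its members. The first two constraints in (8) hold with equality. For spine link $s$, condition (4) gives

$$
y_0+\sum_{i:\,s_i=t_i}m_i(s)x_i(t)\le\frac1\lambda\Big[\sum_{i:\,s_i=t_i}q_i(s)x_i(t)-V(t)\Big]\le\frac{h(s)}\lambda .
$$

These $y_k$ do not depend on $M$, so all rates are positive for large $M$. Moreover $\sum_ky_k=y_0$, and $M[U(\xi+y_k/M)-U(\xi)]\to\lambda y_k$. Thus, as $M\to\infty$ with $\lambda$ fixed,

$$
F\ge\sum_i\big[U_i(x_i(t))-q_i(t)x_i(t)\big]+h(t)-\lambda X-o(1). \tag{10}
$$

*5) Conclusion.* The function $\psi_i(z)=U_i(z)-q_i(t)z$ is strictly concave and has its maximum at $x_i(t)$. By (9) and (10), the optimal rates satisfy

$$
\sum_i\big[\psi_i(x_i(t))-\psi_i(z_i)\big]\le\lambda(1+X)+o(1).
$$

Every term on the left is nonnegative, and there are finitely many routings. Taking $\lambda$ small and then $M$ large gives $|z_i-x_i(t)|<\varepsilon$ for all $i$ and $t$. □

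For $U=\ln$ we may take $\xi=1/\lambda$ to be an integer. All capacities are then integers.

*Proof of Proposition 3.2:* Start with the network of Theorem 3.3. We show how to shorten one route while changing all existing rates by an arbitrarily small amount.

Let $r$ be a route with at least four links, and let $A$ consist of two of them. Fix link prices $\mu$ for each routing, and write $\mu(A)=\sum_{l\in A}\mu_l$. Choose $\xi$ so that $\Lambda=U'(\xi)\ge\mu(A)$ in every routing.

Add links $l_1$ and $l_2$, with capacities $M\xi$ and $2M\xi$. Increase the capacity of each link of $A$ by $M\xi$. Replace $r$ by $(r\setminus A)\cup\{l_1\}$. Add a class $P$ on $A\cup\{l_2\}$ and a class $Q$ on $\{l_1,l_2\}$, each consisting of $M$ users with unit budget. Write their total rates as $M\xi+y_P$ and $M\xi+y_Q$.

Fix a routing, and let $x$, $\pi$, $C$ and $W$ refer to the old network. Let $w$ be the old total rate on $r$. The old rates, together with $y_P=w$ and $y_Q=-w$, are feasible for large $M$. So the new optimal value, less $2MU(\xi)$, is at least $W-o(1)$.

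Now weight the new capacity constraints by $\mu_l$ on the old links, by $\mu(A)$ on $l_1$, and by $\Lambda-\mu(A)$ on $l_2$. If $z$ denotes the new rates of the old users, their sum is

$$
\sum_j\pi_jz_j+\Lambda(y_P+y_Q)\le\sum_l\mu_lC_l .
$$

By concavity, the new optimal value, less $2MU(\xi)$, is therefore at most $\sum_j[U(z_j)-\pi_jz_j]+\sum_l\mu_lC_l$. Comparing with (1), as in step 5) above, shows that $z\to x$ as $M\to\infty$.

The finitely many strict inequalities that exclude a $K$-equilibrium persist for large $M$. The operation shortens $r$ by one link and adds only routes of at most three links. Repeating it proves the claim. □

*Proof of Proposition 4.2:* Let $\Gamma$ be a fixed network given by Theorem 3.3 for the NBS and the factor $K$, with integer capacities. Suppose that it has $n$ choosers, $N_0$ users in all, and largest capacity $\bar C$.

Whichever of its users are present, each receives a rate in $[1/N_0,\bar C]$. For the lower bound, use the optimality condition $\sum_jz_j/x_j\le N_0$ with the feasible vector $z$ that gives rate one to that user alone.

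Take a 3-CNF formula with $m$ clauses, each on three distinct variables. Put $Z=n\bar C$ and $\Lambda=3mZN_0$. Construct the following network.

- For each clause, take a copy of $\Gamma$ and a *clause link* of capacity $3Z$. Each chooser in the copy has one additional route, consisting of the clause link alone.
- For each variable, take a user with budget $\Lambda$ and a private link of capacity $Z$. It has one route for each truth value. That route consists of the private link and the links of all clauses in which this value makes a literal false.

Suppose that the formula is satisfiable. Route the variable users according to a satisfying assignment, and put every chooser on its clause link. Each clause link then carries $k\le2$ variable users.

Give each variable user the rate $Z$. Give each chooser on such a link the rate $(3-k)Z/n$, and give the link the price $n/((3-k)Z)$. The clause prices on a variable route sum to at most $mn/Z\le\Lambda/Z$. A nonnegative price on the private link therefore brings the route price to $\Lambda/Z$, and the Kuhn–Tucker conditions hold. Each variable user has the largest rate it can ever obtain, and each chooser has at least $\bar C$. This routing is a $1$-equilibrium.

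Suppose now that the formula is unsatisfiable, and consider any routing. Some clause link carries three variable users. There are two cases.

If this link carries no chooser, all choosers of the clause are in their copy of $\Gamma$. No other users cross that copy, so one of them has a unilateral $K$-move.

If the link carries a chooser, one of its three variable users has a rate below $Z$. The private link of that user has price zero. Its route price exceeds $\Lambda/Z$, so some clause link $l$ on its route has

$$
\mu_l>\Lambda/(mZ)=3N_0 .
$$

Link $l$ is saturated, but its variable users have total rate below $3Z$. It therefore carries a chooser, whose rate is $1/\mu_l<1/(3N_0)$. By moving into its copy of $\Gamma$, this chooser obtains at least $1/N_0$. This is a $K$-move because $K<3$.

In neither case is the routing a $K$-equilibrium. □

## REFERENCES

[1] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, pp. 67–77, 1967.

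[2] Y. Azrieli and E. Shmaya, "Lipschitz games," *Math. Oper. Res.*, vol. 38, pp. 350–357, 2013.

[3] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, and C. Waldmann, "Existence and complexity of approximate equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 48, 2023.

[4] E. H. Clarke, "Multipart pricing of public goods," *Public Choice*, vol. 11, pp. 17–33, 1971.

[5] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division: Allocating divisible items without payments," in *Proc. ACM Conf. Electronic Commerce*, 2013.

[6] M. Drees, M. Feldotto, S. Riechers, and A. Skopalik, "On existence and properties of approximate pure Nash equilibria in bandwidth allocation games," arXiv:1507.02908, 2015.

[7] P. Erdős, "On a problem in graph theory," *Math. Gazette*, vol. 47, pp. 220–223, 1963.

[8] T. Harks, M. Hoefer, K. Schewior, and A. Skopalik, "Routing games with progressive filling," *IEEE/ACM Trans. Networking*, vol. 24, 2016; arXiv:1308.3161.

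[9] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, pp. 33–37, 1997.

[10] P. Key, L. Massoulié, and D. Towsley, "Path selection and multipath congestion control," in *Proc. IEEE INFOCOM*, 2007.

[11] T. Koren and K. Levy, "Fast rates for exp-concave empirical risk minimization," in *Advances in Neural Information Processing Systems*, 2015.

[12] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Trans. Networking*, vol. 7, pp. 861–874, 1999.

[13] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, pp. 556–567, 2000.

[14] J. Nash, "The bargaining problem," *Econometrica*, vol. 18, pp. 155–162, 1950.

[15] J. Wang, L. Li, S. H. Low, and J. C. Doyle, "Cross-layer optimization in TCP/IP networks," *IEEE/ACM Trans. Networking*, vol. 13, pp. 582–595, 2005.

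[16] M. Wang, C. W. Tan, W. Xu, and A. Tang, "Cost of not splitting in routing: Characterization and estimation," *IEEE/ACM Trans. Networking*, vol. 19, 2011.

[17] H. Yaïche, R. R. Mazumdar, and C. Rosenberg, "A game theoretic framework for bandwidth allocation and pricing in broadband networks," *IEEE/ACM Trans. Networking*, vol. 8, pp. 667–678, 2000.

[18] D. Yang, G. Xue, X. Fang, S. Misra, and J. Zhang, "A game-theoretic approach to stable routing in max-min fair networks," *IEEE/ACM Trans. Networking*, vol. 21, 2013.
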